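# How Far Can Diversification Calm a Minority Game Market?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Challet, Marsili and Zhang introduced a Minority Game in which each speculator holds two strategies with a tunable correlation $c$ and trades with non-adaptive producers. We determine the order of the lowest long-run volatility $\sigma^2$ of this market, for random histories and speculators who start from equal scores and always play their best strategy. With $N$ agents it is $N^{1/3}$. No choice of the number $P$ of histories, of $c$, or of the number of producers does better, and an explicit choice attains it. Both bounds hold with probability as close to one as desired over the strategies, with constants depending on that probability. The optimum requires $P$ of order $N^{2/3}$ and almost identical strategies, with $1-c$ of order $N^{-1/3}$. For a given $P$ between $\sqrt N\ln N$ and $N$, the lowest volatility is of order $P^2/N+N/P$. The proofs treat the actual dynamics and use no replicas.

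## I. Introduction

Agents in the Minority Game (MG) [1] coordinate without communicating. Close to the phase transition their volatility $\sigma^2$, which is also their total loss per round, falls below the coin-tossing value $N$ [2]. In the standard game it does so only by a constant factor.

Challet, Marsili and Zhang [3] added two ingredients. The two strategies of a speculator may be correlated, and some agents may be producers, who never adapt. Using the replica approach of ref. [4], they obtained the phase diagram and a formula for $\sigma^2$. Correlated strategies were later studied numerically [5], with generating functionals [6], and in mixed populations [7]. These analytical treatments keep $c$ and $\alpha=P/N$ fixed as $N\to\infty$, and give volatilities of order $N$. Their formulas for $\sigma^2$ also involve approximations for the fluctuations of the agents [3,6].

Much lower volatilities are known when the rules are changed, for instance by biasing the initial scores [8,9] or by using another learning rule [4,10]. We keep the rules of ref. [3] and ask what its own parameters can achieve.

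The replica solution offers a hint. Expanding it along the critical line for $c\to1$, without producers, gives $1-c\simeq\pi\alpha/2$ and $\sigma^2\simeq(\pi/3)P^2/N$. Taken literally, this would allow a bounded volatility at $P\sim\sqrt N$. We prove that the order $P^2/N$ is correct down to $P\sim N^{2/3}$, and that the improvement stops there. The obstacle is a sample-to-sample fluctuation which disappears in the thermodynamic limit. To our knowledge, neither the construction nor the lower bound was known.

The main text gives the statements and the mechanisms. The longer proofs are in the appendices.

## II. Main results

The following points concern the game of Sec. III: two strategies per speculator, a common $c$, random histories and equal initial scores. They describe the long-time limit for typical draws of the strategies.

1. **There is a floor.** Whatever $P$, $c$ and the number of producers, $\sigma^2$ is at least of order $N^{1/3}$ (Theorem 1).

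2. **The floor can be reached.** An explicit market without producers has $\sigma^2$ of order $N^{1/3}$, so the average loss per agent is of order $N^{-2/3}$ (Theorem 2).

3. **Both long and short memory have a cost.** For $\sqrt N\ln N\le P\le N$, the best choice of $c$ and of the number of producers gives $\sigma^2$ of order $P^2/N+N/P$ (Theorems 1 and 2).

4. **The calmest markets are barely diversified.** Any market at the floor has of order $N^{2/3}$ histories, and the two strategies of a speculator differ on only of order $N^{1/3}$ of them (Corollary).

## III. Formalism and review

There are $N$ agents in total, of whom $n$ are speculators and $N-n$ are producers. A strategy is a vector in $\{-1,1\}^P$. A producer has one uniformly random strategy. Speculator $i$ has a uniformly random strategy $a_{\uparrow,i}$. Her second strategy $a_{\downarrow,i}$ is obtained by reversing each entry independently with probability
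$$p=1-c.$$
Different agents are independent.

Let $\xi_i=(a_{\uparrow,i}-a_{\downarrow,i})/2$. The bias $\Omega$ is the sum of the vectors $(a_{\uparrow,i}+a_{\downarrow,i})/2$ and of the producers' strategies. When the speculators make the choices $s_i(t)=\pm1$, the outcome is
$$A(t)=X^{\mu(t)}(t),\qquad X(t)=\Omega+\sum_{i=1}^n s_i(t)\,\xi_i .$$
As in refs. [3,11], the history $\mu(t)$ is drawn uniformly from $\{1,\dots,P\}$, independently of everything else.

The score of a strategy $a$ starts at zero and changes by $-a^{\mu(t)}A(t)$ in each round. Each speculator plays her best strategy. Therefore
$$s_i(t)=-\operatorname{sign}\big(\xi_i\cdot y(t)\big),\qquad y^\mu(t)=\sum_{t'<t}A(t')\,\delta_{\mu(t'),\mu}.$$
Ties are broken by independent fair coins.

### A. Notations

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_r$ for the $\ell^r$ norm. The matrix with rows $\xi_i$ is $\Xi$. The number of speculators with $\xi_i^\mu\neq0$ is $D_\mu$, and its mean is $D=np$. Given $\Xi$, the $\Omega^\mu$ are independent sums of $N_\mu=N-D_\mu$ independent signs.

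Fix $\varepsilon>0$. The letters $\kappa$ and $C$ denote small and large positive constants. They depend only on $\varepsilon$ and may change from line to line. An event is *likely* if, for suitable constants and all large $N$, its probability is at least $1-\varepsilon$, uniformly in the parameters under consideration. Each proof uses a bounded number of likely events, so it suffices to rescale $\varepsilon$ at the end.

### B. Quantities of interest

Let $\sigma_-^2$ and $\sigma_+^2$ be the lower and upper limits of $T^{-1}\sum_{t<T}A(t)^2$ as $T\to\infty$. We shall control them through the zonotope
$$Z=\sum_i[-1,1]\,\xi_i .$$
The algebraic condition of ref. [3] for the symmetric phase reads $\Omega\in Z$. With $\operatorname{sign}0=0$, put
$$z(y)=\sum_i\operatorname{sign}(\xi_i\cdot y)\,\xi_i,\qquad h(y)=\sum_i|\xi_i\cdot y|=z(y)\cdot y=\max_{z\in Z}z\cdot y .$$
Let $\bar h=\mathbb Eh$, and let $z^*(x)$ be the point of $Z$ nearest to $x$.

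**Lemma 1.** *For any strategies, the following hold almost surely.*

*(a) We have $P\sigma_-^2\ge\min_{s\in\{\pm1\}^n}|\Omega+\sum_is_i\xi_i|^2$, and*
$$P\sigma_-^2\ge\min_{y\in\mathbb R^P}\Big\{|\Omega-z(y)|^2+\sum_{i:\,\xi_i\cdot y=0}|\xi_i|^2\Big\}.$$

*(b) If $z^*(\Omega)$ lies on a face $F$ of $Z$, then*
$$P\sigma_+^2\le\big(\operatorname{dist}(\Omega,Z)+\operatorname{diam}F\big)^2 .$$
*Part (b) holds for arbitrary initial scores.*

*Proof.* By the strong law for bounded martingale differences, we may replace $A(t)^2$ in time averages by its mean over $\mu(t)$, which is $|X(t)|^2/P$. We may also average over the coins. This gives (a).

For (b), write $X(t)=\Omega-z_t$, $z^*=z^*(\Omega)$ and $r=\Omega-z^*$. The point $z_t$ maximizes $z\cdot y(t)$ over $Z$, up to a constant if the initial scores are nonzero. The point $z^*$ maximizes $z\cdot r$. Hence $w(t)=y(t)-tr/P$ satisfies $w(t)\cdot(z^*-z_t)\le\text{const}$.

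The increments of $w$ are bounded and have conditional mean $(z^*-z_t)/P$, so $\mathbb E|w(t)|^2=O(t)$. The Borel–Cantelli lemma along the squares, together with the bounded increments, gives $w(t)/t\to0$. By the martingale strong law, the time average of $z_t$ converges to $z^*$.

The face $F$ is the set of maximizers of a linear function on $Z$, and $z_t$ takes finitely many values. The fraction of times with $z_t\notin F$ therefore tends to zero. At all other times $|X(t)|\le|r|+\operatorname{diam}F$. ∎

The convergence in (b) is the minimization of the predictability $H=|r|^2/P$ found in ref. [4]. The argument is in the style of Blackwell's approachability theorem [12].

## IV. Speculators and producers: a floor on the volatility

**Theorem 1.** *For every $\varepsilon>0$ there are $\kappa>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $P\ge1$, $0\le n\le N$ and $c\in[0,1]$ be arbitrary. With probability at least $1-\varepsilon$ over the strategies, almost surely*
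$$\sigma_-^2\ge\kappa\left(\frac{\min(P,N)^2}{N}+\frac{N}{PL}\right)\ge\kappa N^{1/3}.$$
*Here $L=1$ if $P\ge\sqrt N\ln N$, and $L=\ln^3N$ otherwise.*

The two terms have different origins. The speculators all respond to the same vector $y$, so they can produce only a limited number of aggregate responses. When $P$ is large, these are too few to cancel a random bias accurately.

Moreover, the responses to $y\ne0$ lie on the boundary of $Z$. The length of $\Omega$ varies from sample to sample by about $\sqrt N$, so the parameters cannot be tuned to put $\Omega$ on that boundary. The following statement, proved in Appendix B, makes this precise.

**Proposition 1.** *Let $D<N/2$ and $P\le N^{3/4}$. It is likely that $|\Omega-z(y)|^2\ge\kappa N/L$ for all $y\in\mathbb R^P$.*

We need three simple estimates. First, Markov's inequality and (T1) of Appendix A show that it is likely that
$$|\Omega|\le C\sqrt{NP},\qquad \sup_{|u|\le1}|h(u)-\bar h(u)|\le C\sqrt{DP}.\tag{1}$$

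Second, for a unit vector $u$, the variable $V=\xi_i\cdot u$ has $\mathbb EV^2=p$ and $\mathbb EV^4\le3p^2+p|u|_\infty^2$. Hölder's inequality gives $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}(\mathbb EV^4)^{-1/2}$, so
$$\frac{D}{\sqrt{3p+|u|_\infty^2}}\le\bar h(u)\le n\sqrt p .\tag{2}$$

Third, let $S\in\mathbb R^P$ have independent coordinates, each a sum of at least $N/4$ independent signs. For all $x\in\mathbb R^P$ and $b\ge1$,
$$\mathbb P\big(|S-x|^2\le b^2P\big)\le\big(C_0b/\sqrt N\big)^P,\tag{3}$$
with $C_0$ absolute. Indeed, the atoms of $S^\mu$ have mass at most $2/\sqrt N$. Thus $\mathbb E\exp[-(S^\mu-x^\mu)^2/b^2]\le2(1+b\sqrt\pi)/\sqrt N$, and Markov's inequality applies to the product.

*Proof of Theorem 1.* The last inequality of the theorem is elementary. For the first, let $a=a(\varepsilon)\le1$ be small.

*Case 1: $P\le aN$ and $D\ge N/2$.* For unit $y$, Eqs. (1) and (2) give
$$|\Omega-z(y)|\ge h(y)-|\Omega|\ge N/4-C\sqrt{NP}\ge N/8,$$
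once $a$ is small enough. For $y=0$, the sum $\sum_i|\xi_i|^2$ is binomial with mean at least $NP/2$, and is likely to exceed $NP/4$. Lemma 1(a) gives $\sigma_-^2\ge N/64$.

*Case 2: $P>aN$.* For each fixed $s$, the coordinates of $\Omega+\sum_is_i\xi_i$ are independent sums of $N$ signs. Apply (3) with $b=\delta\sqrt N$ and sum over $s$. The total probability is at most $2^N(C_0\delta)^{aN}$, which tends to zero for small $\delta$. So it is likely that $\sigma_-^2\ge\delta^2N$.

*Case 3: $P\le aN$ and $D<N/2$.* If $P\le N^{2/3}$, the term $N/(PL)$ is the larger one, and Proposition 1 and Lemma 1(a) suffice.

Suppose $P>N^{2/3}$. It is likely that all $N_\mu\ge N/4$, and we condition on such a $\Xi$. The classical count for hyperplane arrangements (compare ref. [13]) bounds the number of sign patterns $(\operatorname{sign}\xi_i\cdot y)_i$, zeros included, by
$$\sum_{j\le P}2^j\binom nj\le\left(\frac{2en'}{P}\right)^P,\qquad n'=\max(n,P).$$
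Apply (3) to each value of $z(y)$, with $b=\delta\sqrt N\,P/n'\ge1$. The total probability is at most $(2eC_0\delta)^P\le\varepsilon$ for small $\delta$. Hence it is likely that
$$\sigma_-^2\ge\delta^2NP^2/n'^2\ge\delta^2P^2/N .\tag{4}$$
This completes the proof. ∎

The proof never uses the way $y(t)$ evolves. Theorem 1 therefore also holds when scores are updated with $\operatorname{sign}A(t)$, as in the original MG.

## V. Speculators with barely diversified strategies

**Theorem 2.** *For every $\varepsilon>0$ there are $C$ and $N_0$ with the following property. For $N\ge N_0$ and $\sqrt N\le P\le N$, one can choose $n$ and $c$ so that, with probability at least $1-\varepsilon$ over the strategies, almost surely*
$$\sigma_+^2\le C\left(\frac{P^2}{N}+\frac NP\right).$$
*This holds for all initial scores. If $P\ge N^{2/3}$, no producers are needed. In particular, $P=\lceil N^{2/3}\rceil$ gives a volatility at most of order $N^{1/3}$.*

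Here is the construction. Put
$$q=\max\big(P/N,\;P^{-1/2}\big),\qquad k=qP .$$
The goal is $\sigma_+^2\le Cq^2N$. We fix a large constant $K=K(\varepsilon)$, and then a small constant $a\le1/(50K)$. For $q\le a$, take
$$n=\Big\lceil\sqrt{NP/q}\,\Big\rceil,\qquad 1-c=p=\frac{\pi NP}{2n^2}\,(1-Kq)^2 .\tag{5}$$
When $P\ge N^{2/3}$, this is simply
$$n=N,\qquad 1-c=\frac\pi2\,\alpha\,(1-K\alpha)^2 .$$

In typical directions $Z$ then has radius close to
$$R=n\sqrt{2p/\pi}=(1-Kq)\sqrt{NP},$$
slightly less than $|\Omega|$. The market sits just on the asymmetric side of the transition. For large $N$ the definitions give
$$n\le N,\quad q\le p\le2q,\quad P\le D\le2qN,\quad k\ge\sqrt P\ge N^{1/4},\quad q^3N\ge1 .\tag{6}$$

Two things must be shown. The speculators have to remove almost all of the bias, and those who keep switching must not move the market much.

**Proposition 2.** *For the parameters (5), it is likely that $\operatorname{dist}(\Omega,Z)<2Kq\sqrt{NP}$.*

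**Proposition 3.** *For the parameters (5), it is likely that $z^*(\Omega)$ lies on a face of $Z$ of diameter at most $C\sqrt{kP}$.*

They are proved in Appendices C and D. Proposition 3 replaces the assumption of ref. [3] that different agents fluctuate independently. It bounds their effect even when they switch in the most harmful coordinated way.

The diameter bound cannot hold for every face: the face normal to a coordinate axis is generated by almost all the speculators. We instead bound the number of possible biases that project onto large faces.

*Proof of Theorem 2.* If $q>a$, take $n=N$ and $c=1$. Then $\sigma_+^2=|\Omega|^2/P$, which is likely to be at most $CN\le Ca^{-2}q^2N$.

If $q\le a$, Lemma 1(b) and the two propositions give $\sigma_+^2\le C(q^2N+k)$. Finally, $k=qP\le q^2N$. ∎

The scales in this construction are forced.

**Corollary.** *Fix $B,\eta>0$, and let $N$ be large. Suppose that the game with equal initial scores has $\sigma_-^2\le BN^{1/3}$ with probability at least $\eta$. Then $P/N^{2/3}$, $(1-c)N^{1/3}$ and $n/N$ all lie between two positive constants depending only on $B$ and $\eta$.*

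The proof is at the end of Appendix B.

## VI. Conclusions

Inductive agents who ignore their market impact can coordinate far better than by a constant factor. Tuning the diversification parameter of ref. [3] together with the memory brings their volatility from order $N$ to order $N^{1/3}$. No further tuning, and no number of producers, lowers this order.

Our bounds concern typical strategy draws. We have not determined the optimum of the disorder-averaged volatility, to which rare samples in the symmetric phase may contribute. Nor have we determined the constants or the time needed to reach the long-run regime. Real histories, agent-dependent $c$, and more than two strategies are not covered.

## Appendix A: Results used from the literature

**(T1) Symmetrization and contraction** ([14], Lemma 6.3 and Theorem 4.12). Let $Y=\sum_i\xi_i$. Since the $\xi_i$ are independent and symmetric, every bounded $T\subset\mathbb R^P$ satisfies
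$$\mathbb E\sup_{u\in T}|h(u)-\bar h(u)|\le4\,\mathbb E\sup_{u\in T}|Y\cdot u| .$$

**(T2) Norm of a sparse matrix** ([15], Corollary 3.12, applied to the symmetric dilation). Consider a $j\times j'$ matrix with independent entries distributed as $\xi_i^\mu$. Its operator norm exceeds $3\sqrt{p\max(j,j')}+t$ with probability at most $(j+j')e^{-t^2/C}$, where $C$ is absolute.

**(T3) Tusnády's lemma** [16]. A sum $S$ of $m$ independent signs can be coupled with a standard Gaussian $g$ so that $|S-\sqrt m\,g|\le2+g^2/4$.

**(T4) Nazarov's inequality** [17]. Let $G_1,\dots,G_m$ be jointly Gaussian and centered, with variances at least $v^2$. For any numbers $b_j$, the variable $\max_j(G_j-b_j)$ falls in a given interval of length $t$ with probability at most $(t/v)(\sqrt{2\ln m}+2)$.

**(T5) Tiling of a zonotope** [18]. The set $\sum_{i\in U}[-1,1]\xi_i$ is a union of parallelepipeds, one for each $I\subset U$ that indexes a basis of $\operatorname{span}\{\xi_i:i\in U\}$. The parallelepiped of $I$ has the form $\sum_{i\in U\setminus I}\pm\xi_i+\sum_{i\in I}[-1,1]\xi_i$.

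## Appendix B: Fluctuations of the bias

We prove Proposition 1. Let $\rho=\delta\sqrt{N/L}$, where $\delta\le1$ will be chosen last. The other constants will not depend on $\delta$. Call $y$ *good* if $|\Omega-z(y)|\le\rho$. We show that it is likely that no good $y$ exists.

As before, we may assume that all $N_\mu\ge N/4$. By (T3), there is a standard Gaussian vector $g$, independent of $\Xi$, such that $G^\mu=\sqrt{N_\mu}\,g^\mu$ is likely to satisfy
$$|\Omega-G|\le C\sqrt P\le\rho .\tag{B1}$$
The last inequality holds for large $N$ because $P\le N^{3/4}$.

### 1. Conditions on the parameters

Apply (3) to all coordinates, and also to the first one alone. With Markov's inequality, it is likely that
$$|\Omega|\ge2\kappa_1\sqrt{NP},\qquad|\Omega^1|\ge2\kappa_1\sqrt N,\qquad D_1\le CD .$$
Take $\delta\le\kappa_1$. A good $y$ then has $|z(y)|\ge\kappa_1\sqrt{NP}$ and $D_1\ge|z^1(y)|\ge\kappa_1\sqrt N$. In particular $y\ne0$, and we normalize $|y|=1$.

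By (1) and (2), $|z(y)|\le\max_{|u|=1}h(u)\le n\sqrt p+C\sqrt{DP}$. One of these two terms is therefore at least $\kappa_1\sqrt{NP}/2$. If it is the second, then $n\sqrt p\ge D\ge\kappa N$. So there is nothing to prove unless
$$n\sqrt p\ge\kappa\sqrt{NP},\qquad D\ge\kappa\sqrt N .\tag{B2}$$
We assume (B2). Since $n\le N$ and $p\le1$, it implies
$$D\ge\kappa P,\qquad p\ge\kappa P/N,\qquad n\ge\kappa\sqrt{NP},\qquad D^3\ge\kappa NP .\tag{B3}$$
By Chernoff bounds, it is likely that $D/2\le D_\mu\le2D$ and $|\Omega^\mu|\le2\sqrt{N\ln N}$ for all $\mu$.

### 2. No history is saturated

Put $\ell=4$ if $L=1$, and $\ell=20\ln^{3/2}N$ otherwise. We claim it is likely that every good $y$ satisfies
$$D_\mu-|z^\mu(y)|\ge D/\ell\qquad\text{for all }\mu.\tag{B4}$$

If $D\ge20\sqrt{N\ln N}$, this follows from $|z^\mu(y)|\le|\Omega^\mu|+\rho\le D/4$. By (B3), this case always applies when $L=1$.

Otherwise, put $b=\sqrt N/\ln N\ge\rho$ and $M=\max_\mu(|\Omega^\mu|-D_\mu)$. Apply (T4), given $\Xi$, to the $2P$ variables $\pm G^\mu$. Together with (B1), it shows that it is likely that $|M|>2b$. If a good $y$ exists, then $M\le\rho$, because $|z^\mu(y)|\le D_\mu$. Hence $M<-2b$, and $D_\mu-|z^\mu(y)|\ge b\ge D/\ell$.

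### 3. A good vector is spread out

Form $\Xi^{(\mu)}$ by keeping the rows of $\Xi$ with $\xi_i^\mu\ne0$ and deleting column $\mu$. Given that column, its entries are independent. By (T2) and (B3), it is likely that
$$\|\Xi^{(\mu)}\|^2\le\Lambda:=C(pD+\ln N)\qquad\text{for all }\mu .$$

Let $y^\mu\ne0$. Each of these $D_\mu$ rows contributes $\operatorname{sign}y^\mu$ to $z^\mu(y)$, unless $|\sum_{\nu\ne\mu}\xi_i^\nu y^\nu|\ge|y^\mu|$. There are at most $\Lambda/(y^\mu)^2$ such exceptions. Thus $D_\mu-|z^\mu(y)|\le2\Lambda/(y^\mu)^2$.

For good $y$, Eq. (B4) now gives $|y|_\infty^2\le C\ell\,(p+D^{-1}\ln N)$. By (2),
$$\bar h(y)\ge\kappa\,\ell^{-1/2}\min\big(n\sqrt p,\;D^{3/2}/\sqrt{\ln N}\big).\tag{B5}$$

The error $C\sqrt{DP}$ in (1) is negligible here. Its ratio to $n\sqrt p$ is $C\sqrt{P/n}\le CN^{-1/16}$, and its ratio to $D^{3/2}$ is at most $CN^{-1/4}$. So (B5) also holds for $h(y)$.

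If $L=1$, then $pD\ge\kappa\ln^2N$, and the minimum in (B5) is $n\sqrt p$. For either value of $L$, Eqs. (B2) and (B3) give
$$h(y)\ge h_0:=\kappa_2\sqrt{NP/L}\qquad\text{for every good unit }y .$$

### 4. The radial fluctuation

Given $\Xi$, define the seminorm
$$\|x\|_*=\sup\big\{|x\cdot u|/h(u):\ |u|=1,\ h(u)\ge h_0\big\},$$
with value zero if the set is empty. Then $\|x\|_*\le|x|/h_0$. For good $y$ we have $\|z(y)\|_*=1$, since $z(y)\in Z$ and $u=y$ is admissible. By (B1), the existence of a good $y$ forces
$$\big|\,\|G\|_*-1\big|\le\frac{2\rho}{h_0}=\frac{2\delta}{\kappa_2\sqrt P}.$$

Given $\Xi$ and the direction of $g$, the quantity $\|G\|_*$ is a fixed multiple of $|g|$. By Stirling's formula, the density of $\ln|g|$ is at most $\sqrt{P/\pi}$. The last event therefore has probability at most $C\delta$, which is below $\varepsilon$ for small $\delta$. This proves Proposition 1. ∎

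Obtaining anti-concentration from a dilation is a known device; see ref. [19].

### 5. Proof of the Corollary

Take $\varepsilon$ much smaller than $\eta$, and let constants depend also on $B$. Theorem 1 forces $P$ to be of order $N^{2/3}$. Case 1 of its proof gives $D<N/2$, and Eq. (4) gives $n\ge\kappa N$.

By Lemma 1(a), with probability at least $\eta$ some $y$ has $|\Omega-z(y)|\le C\sqrt N$. Repeat steps 1–3 with $\rho=C\sqrt N$. Since $\rho=o(\sqrt{NP})$, step 1 still gives the first inequality of (B2). This yields $D\ge\kappa P$, and hence the second. Steps 2 and 3, with $L=1$, need only $\rho\le\sqrt{N\ln N}$. They give
$$\kappa n\sqrt p\le h(y)\le|z(y)|\le C\sqrt{NP}.$$
Thus $n\sqrt p$ is of order $\sqrt{NP}$, and $p$ is of order $P/N$. ∎

## Appendix C: Distance from the bias to the zonotope

### 1. A moment inequality

The next lemma adapts Haagerup's Fourier method for the Khintchine inequality [20].

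**Lemma 2.** *For $0<p\le1/2$, every $u\in\mathbb R^P$ and every unit vector $x$,*
$$\mathbb E|\xi_i\cdot u|\ge\sqrt{\frac{2p}\pi}\left(u\cdot x-\frac1{4p}\sum_\mu|u^\mu|\,|x^\mu|^3\right).$$

*Proof.* A symmetric variable $V$ with characteristic function $\phi$ satisfies $\mathbb E|V|=\frac2\pi\int_0^\infty(1-\phi(t))\,t^{-2}dt$. Take $V=\xi_i\cdot u$, and put $\lambda_\mu=p/(x^\mu)^2$ where $x^\mu\ne0$. By convexity of the exponential,
$$\phi(t)\le\exp\Big[-p\sum_\mu(1-\cos tu^\mu)\Big]\le\sum_{\mu:\,x^\mu\ne0}(x^\mu)^2e^{-\lambda_\mu(1-\cos tu^\mu)} .$$
Hence $\mathbb E|V|\ge\sum_{\mu:\,x^\mu\ne0}(x^\mu)^2|u^\mu|\,m(\lambda_\mu)$, where $m(\lambda)$ is the first absolute moment of the law with characteristic function $e^{-\lambda(1-\cos t)}$.

This law gives mass $e^{-\lambda}I_j(\lambda)$ to the integer $j$, where $I_j$ is the modified Bessel function. The identity $2jI_j=\lambda(I_{j-1}-I_{j+1})$ gives
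$$m(\lambda)=\lambda e^{-\lambda}\big(I_0(\lambda)+I_1(\lambda)\big)=\frac\lambda\pi\int_0^\pi e^{-\lambda(1-\cos\theta)}(1+\cos\theta)\,d\theta .$$
Substituting $v=2\sin(\theta/2)$,
$$m(\lambda)=\frac{2\lambda}\pi\int_0^2e^{-\lambda v^2/2}\sqrt{1-\tfrac{v^2}4}\,dv\ge\frac{2\lambda}\pi\int_0^\infty e^{-\lambda v^2/2}\big(1-\tfrac{v^2}4\big)dv=\sqrt{\frac{2\lambda}\pi}\Big(1-\frac1{4\lambda}\Big).$$
The lemma follows. ∎

### 2. Proof of Proposition 2

In this proof the constants $C$ do not depend on $K$.

*Decoupling.* Let $S^\mu$ be independent simple random walks, independent of $\Xi$. Realize $\Omega^\mu=S^\mu(N_\mu)$, and put $g^\mu=S^\mu(\lfloor N-D\rfloor)$. Then $g$ is independent of $\Xi$, and by (6),
$$\mathbb E|\Omega-g|^2\le P(\sqrt D+1)\le3q^2NP .$$

The mean of $|g|^2$ is within $3qNP$ of $NP$, and its standard deviation is at most $N\sqrt{2P}\le2qNP$. Also $\mathbb E|g|_4^4\le3N^2P$. Put $f=g/|g|$. By the Markov, Chebyshev and Hoeffding inequalities, for small $a$ it is likely that
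$$|\Omega-Rf|\le(K+C)q\sqrt{NP},\qquad|f|_4^4\le C/P\le Cpq,\qquad|f|_\infty\le4\sqrt{\frac{\ln N}P}=o(\sqrt p).$$

Fix $g$ satisfying the last two bounds. We show that it is likely that
$$h(u)\ge R\,(f\cdot u-Cq)\qquad\text{for all unit }u.\tag{C1}$$
This gives $\operatorname{dist}(Rf,Z)\le CqR$, and the proposition follows for large $K$.

*The mean.* Write $u=\beta f+w$ with $w\perp f$. Let $w'$ be $w$ with each coordinate clipped to $[-\tau,\tau]$, where $\tau=\sqrt p/20$. Put $\psi=\psi(u)=w\cdot w'\le1$. Then
$$|w'|^2\le\psi,\qquad|w-w'|_1\le\psi/\tau,\qquad|f\cdot w'|=|f\cdot(w-w')|\le\theta\psi,$$
where $\theta=|f|_\infty/\tau=o(1)$.

Let $x'=f+w'/2$ and $x=x'/|x'|$. We have
$$\big||x'|-1\big|\le(\tfrac18+\theta)\psi,\qquad u\cdot x'\ge\beta+\tfrac12(1-\theta)\psi .$$
Since $u\cdot x=u\cdot x'-(|x'|-1)\,u\cdot x$, it follows that $u\cdot x\ge\beta+\psi/3$ for large $N$.

Next, $|u^\mu|\le|f^\mu|+|w^\mu|$ and $|x^\mu|\le2(|f^\mu|+|w'^\mu|)$. Because $|f^\mu|\le\tau$, each coordinate has either $|w^\mu|\le|f^\mu|$ or $|f^\mu|\le|w'^\mu|$. In both cases
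$$|u^\mu||x^\mu|^3\le128\big[(f^\mu)^4+\tau^2w^\mu w'^\mu\big].$$
As $32\tau^2/p<1/12$, Lemma 2 yields
$$\bar h(u)\ge R\big(f\cdot u+\psi(u)/4-Cq\big).\tag{C2}$$

*The fluctuation.* Let $T_s$ be the set of unit vectors with $\psi(u)\le s$. The decomposition $u=\beta f+w'+(w-w')$ gives
$$\sup_{u\in T_s}|Y\cdot u|\le|Y\cdot f|+\sqrt s\,|Y|+s\,|Y|_\infty/\tau .$$
The means of $|Y\cdot f|$, $|Y|$ and $|Y|_\infty$ are at most $\sqrt D$, $\sqrt{DP}$ and $C\sqrt{D\ln N}$, the last by Bernstein's inequality. Since $R=D\sqrt{2/(\pi p)}$, (T1) and (6) give
$$\mathbb E\sup_{T_s}|h-\bar h|\le CR\Big(q+\sqrt{qs}+s\sqrt{D^{-1}\ln N}\Big).$$

Apply Markov's inequality at $s_j=2^jbq$ for $0\le j\le\lceil\log_2N\rceil$, with $b$ a large constant. The probability that $\sup_{T_{s_j}}|h-\bar h|>Rs_j/8$ for some $j$ is at most $C/\sqrt b+o(1)$. So it is likely that
$$|h(u)-\bar h(u)|\le R\max\big(\psi(u)/4,\;bq/8\big)\qquad\text{for all unit }u .$$
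Together with (C2), this proves (C1). ∎

## Appendix D: The agents who keep switching

We prove Proposition 3. Put $\rho=2Kq\sqrt{NP}$.

Call a set $I$ of speculators *independent* if the $\xi_i$, $i\in I$, are linearly independent. For such a set, let $\Xi_I$ be the matrix with these rows, $V_I$ their span, and
$$d=P-|I|,\qquad\operatorname{vol}(I)=\det(\Xi_I\Xi_I^{\mathsf T})^{1/2},\qquad\bar I=\{i:\xi_i\in V_I\}.$$
We set $\operatorname{vol}(I)=0$ for dependent $I$, and $\operatorname{vol}(\emptyset)=1$.

Let $B$ be a large integer, chosen after $K$. An independent set is *regular* if
$$\|\Xi_I\|\le B\sqrt k\qquad\text{and}\qquad|\bar I\setminus I|\le B .$$
For regular $I$, the zonotope $\sum_{i\in\bar I}[-1,1]\xi_i$ has diameter at most $2B\sqrt{kP}+2B\sqrt P$. It is thus enough to show that $z^*(\Omega)$ is likely to lie on a face which is a translate of such a zonotope.

### 1. Counting biases

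Given $\Xi$, the bias takes its values in a coset $\mathcal L$ of $2\mathbb Z^P$. Let $v_d$ be the volume of the unit ball of $\mathbb R^d$. The following is a lattice version of the Steiner formula for zonotopes.

**Lemma 3.** *To each $x\in\mathcal L$ with $\operatorname{dist}(x,Z)<\rho$ one can assign an independent set $I(x)$ so that:*

*(i) $z^*(x)$ lies on a face of $Z$ which is a translate of $\sum_{i\in\overline{I(x)}}[-1,1]\xi_i$;*

*(ii) each $I$ is assigned to at most $2^{-d}\operatorname{vol}(I)\,v_d\,(\rho+\sqrt P)^d$ points.*

*Proof.* The face of $Z$ on which $r\cdot z$ is maximal is $F(r)=z(r)+\sum_{i:\,\xi_i\cdot r=0}[-1,1]\xi_i$. Fix a tiling (T5) of every face. For any $x'\in\mathbb R^P$ put $r=x'-z^*(x')$, so that $z^*(x')\in F(r)$. Then
$$x'=r+b+\sum_{i\in I}t_i\xi_i,\qquad|t_i|\le1 .$$
Here $I$ is independent, $\bar I=\{i:\xi_i\cdot r=0\}$, and $b=\sum_{i\notin I}\pm\xi_i$ is determined by $r$ and $I$. The points $x'$ admitting such a representation with some $|t_i|=1$ lie in finitely many affine hyperplanes.

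Choose one small vector $\zeta$ such that, for each of the finitely many $x$ in the lemma, the point $x'=x+\zeta$ has three properties:

- it avoids these hyperplanes;
- $\operatorname{dist}(x',Z)<\rho$;
- every face containing $z^*(x')$ also contains $z^*(x)$.

The last property holds for all small $\zeta$, because $z^*$ is continuous and there are finitely many faces, all closed. Assign to $x$ a set $I$ that represents $x'$. This gives (i).

Fix $I$. The map $x\mapsto x'-b$ is injective on the points assigned to $I$. Indeed, the component of $x'-b$ orthogonal to $V_I$ is $r$, which determines $b$. The images all lie in one coset of $2\mathbb Z^P$, since changing signs in $b$ changes it by an element of $2\mathbb Z^P$.

Let $\Gamma\subset2\mathbb Z^P$ be the lattice generated by the $2\xi_i$, $i\in I$. As $|t_i|<1$, the images are distinct modulo $\Gamma$. The open cubes of side 2 centered at them therefore embed disjointly in $\mathbb R^P/\Gamma$. They lie within distance $\rho+\sqrt P$ of $V_I/\Gamma$, a region of volume $2^{|I|}\operatorname{vol}(I)\,v_d(\rho+\sqrt P)^d$. Dividing by $2^P$ gives (ii). ∎

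### 2. The first moment

A sum $S$ of $m$ independent signs satisfies, by Stirling's formula,
$$\mathbb P(S=x)\le\sqrt{\frac2{\pi m}}\,\exp\Big[-\frac{x^2}m\Big(\frac12-\frac1m\Big)\Big]\qquad\text{for }|x|\le m/2 .$$
It is likely that $N_\mu\ge(1-4q)N$ and $|\Omega^\mu|\le N_\mu/2$ for all $\mu$, and that $\sum_\mu(\Omega^\mu)^2/N_\mu\ge P-C\sqrt P$. Since $\sqrt P\le k$, it is likely that $\Omega$ belongs to
$$\mathcal T=\Big\{x\in\mathcal L:\ \mathbb P(\Omega=x\mid\Xi)\le e^{C_1k}\Big(\frac2{\pi eN}\Big)^{P/2}\Big\},$$
where $C_1$ does not depend on $K$.

By Proposition 2, it remains to show that
$$\mathcal P=\mathbb P\big(\Omega\in\mathcal T,\ \operatorname{dist}(\Omega,Z)<\rho,\ I(\Omega)\text{ is not regular}\big)$$
tends to zero.

Let $\vartheta_d$ be the probability that a fixed set of $j=P-d$ speculators is independent but not regular. The Cauchy–Binet formula gives
$$\mathbb E\operatorname{vol}(I)^2=\binom Pj\,j!\,p^j=p^j\,\frac{P!}{d!}.$$
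By Lemma 3 and the Cauchy–Schwarz inequality,
$$\mathcal P\le e^{C_1k}\Big(\frac2{\pi eN}\Big)^{P/2}\sum_{d=0}^P\frac{n^j}{j!}\Big(\frac{p^jP!\,\vartheta_d}{d!}\Big)^{1/2}2^{-d}\,v_d\,(\rho+\sqrt P)^d .$$

We now insert
$$n\sqrt p=R\sqrt{\pi/2},\qquad v_d\le\frac{(2\pi)^{d/2}}{\sqrt{d!}},\qquad P!\ge(P/e)^P,\qquad\rho+\sqrt P\le3Kq\sqrt{NP}.$$
The factors exponential in $P$ cancel, leaving
$$\mathcal P\le e^{C_1k}\sum_d\binom Pd(1-Kq)^{P-d}(3Kq)^d\sqrt{\vartheta_d}\le e^{(C_1-K)k}\sum_d\frac{(4Kk)^d}{d!}\sqrt{\vartheta_d}.\tag{D1}$$

Take $K\ge6$ large enough for Proposition 2 and for $K\ge C_1+1+24\ln K$. We split (D1) into three ranges.

- For $d\le24k$, we have $\sum_{d\le24k}(4Kk)^d/d!\le(eK/6)^{24k}$. These terms contribute at most $e^{-k}$.
- For $d>P/2$, we have $(4Kk)^d/d!\le(8eKq)^d\le2^{-d}$. These terms contribute $o(1)$.
- The remaining terms contribute at most $e^{4Kk}\max_d\sqrt{\vartheta_d}$, the maximum being over $24k<d\le P/2$.

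The next lemma therefore completes the proof.

### 3. Irregular sets are rare

**Lemma 4.** *If $B$ and then $N$ are large enough, $\vartheta_d\le e^{-10Kk}$ for $24k<d\le P/2$.*

*Proof.* By (T2), the probability that $\|\Xi_I\|>B\sqrt k$ is at most $2P\exp[-(B-5)^2k/C]\le e^{-11Kk}$.

To control $\bar I$ we use ideas of Odlyzko [21] and Halász [22]. Let $\mathcal E$ be the event that, for some set $J$ of at most $P/4$ histories, the vectors of $\ker\Xi_I$ supported on $J$ form a space of dimension greater than $d/2$. On $\mathcal E$, more than $d/2$ of the columns of $\Xi_I$ indexed by $J$ lie in the span of the earlier columns of $J$.

That span has codimension at least $P/4$ in $\mathbb R^{|I|}$. A vector in it has at least $P/4$ coordinates that are determined by the others. So a new column falls in it with conditional probability at most $(1-p)^{P/4}\le e^{-k/4}$. Summing over $J$ and over the set of dependent columns, and using $k^2\ge P$,
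$$\mathbb P(\mathcal E)\le4^Pe^{-kd/8}\le4^Pe^{-3k^2}\le e^{-k^2}.$$

Now fix $\Xi_I$ outside $\mathcal E$, with $I$ independent. Let $W$ be a $d\times P$ integer matrix whose rows form a basis of $\ker\Xi_I=V_I^\perp$, and call its columns $w_\mu$. After deleting any $P/4$ or fewer columns, $W$ still has rank at least $d/2$.

Put $m=\lceil2/p\rceil$ and $\ell=\lfloor k/12\rfloor$, so that $m\ell\le P/4$ and $\ell\le d/2$. We can greedily choose disjoint sets $J_1,\dots,J_m$, each indexing $\ell$ linearly independent columns of $W$.

Let $\varphi(t)=1-p+p\cos t\in[0,1]$, and let $\theta$ be uniform on $(\mathbb R/2\pi\mathbb Z)^d$. For each $b$, the angles $w_\mu\cdot\theta$, $\mu\in J_b$, are independent and uniform. For a speculator $i\notin I$, Fourier inversion and Hölder's inequality give
$$\mathbb P(\xi_i\in V_I\mid\Xi_I)=\mathbb E_\theta\prod_\mu\varphi(w_\mu\cdot\theta)\le\prod_{b=1}^m\Big(\mathbb E_\theta\prod_{\mu\in J_b}\varphi(w_\mu\cdot\theta)^m\Big)^{1/m}=\Big(\int_{-\pi}^\pi\varphi(t)^m\frac{dt}{2\pi}\Big)^\ell .$$
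Since $\varphi(t)\le e^{-2pt^2/\pi^2}$ on $[-\pi,\pi]$, the last integral is at most $\sqrt{\pi/(8pm)}<1/2$.

The speculators outside $I$ are independent of one another. The conditional probability that more than $B$ of them lie in $V_I$ is thus at most
$$(N2^{-\ell})^B\le e^{-Bk/20}\le e^{-11Kk},$$
where we used $k\ge N^{1/4}$ and took $B\ge220K$. Altogether $\vartheta_d\le2e^{-11Kk}+e^{-k^2}\le e^{-10Kk}$. ∎
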